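# A short proof of the uniform error bound for nonparametric minimum-distance estimation of simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martinoli (2025) estimates simulation models by minimizing a least-squares sieve approximation of a noisy distance. His main theorem bounds the uniform error of this approximation and of its derivatives. We derive the bound in a few lines from the norm of the matrix that maps observations into coefficients. The argument gives a finite-sample inequality, with a smaller approximation term, for any deterministic full-rank design and any centered errors with finite variances. The asymptotic bound follows when the smallest eigenvalue of the normalized Gram matrix stays away from zero. The original proof also uses this condition, and we show that it cannot be omitted when the sieve dimension grows. Under the original growth, identification and curvature conditions, with one misprint corrected, we also recover consistency and the rate of convergence of the parameter estimator.

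**Keywords:** Simulated minimum-distance; sieve estimation; uniform convergence.
**JEL classification:** C13; C14; C15

## 1 Introduction

Simulation-based estimators choose the parameters of a model so that its output resembles the observed data. Their classical theory (McFadden, 1989; Pakes and Pollard, 1989) relies on stochastic equicontinuity of the objective function, which can fail when new shocks are drawn at each parameter value. Martinoli (2025) avoids this requirement. He evaluates a noisy version of the population distance $f$ at $P$ parameter values, regresses the evaluations on $K$ basis functions, and minimizes the fitted function $\widehat f_K$.

We refer to the statements of that paper with the prefix M. Its main result, Theorem M15, is the bound

$$
|\widehat f_K-f|_s=O_{\mathbb P}\left\{\zeta_s(K)\left[\frac{(K\lambda_P)\wedge\tau_P}{P}\right]^{1/2}+\zeta_s(K)N_K\right\},\tag{1.1}
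$$

together with the consistency of $\widehat f_K$. Here $|\cdot|_s$ is the uniform norm of the derivatives up to order $s$, $\zeta_s(K)$ measures the size of the basis, and $N_K$ is the approximation error. The quantities $\lambda_P$ and $\tau_P$ are the largest eigenvalue and the trace of the error covariance matrix.

The bound goes back to Seri, Centorrino, and Bernasconi (2019, Theorem 5), who adapt Newey (1997, Theorem 1) to deterministic regressors and correlated errors. The proof in Martinoli (2025) follows Newey's scheme, as does the $L^2$ analysis of Belloni et al. (2015). The Gram matrix is normalized, and the coefficient error is split into a noise term and an approximation term. Each is then controlled through quadratic forms in the hat matrix. In Lemma M21 this takes four chains of matrix inequalities.

Our proof uses one property of $A=(\Psi'\Psi)^{-1}\Psi'$, where $\Psi$ is the design matrix: the identity $AA'=(\Psi'\Psi)^{-1}$. This shortens the argument in three ways. First, the coefficient error is exactly $A\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ is the noise, so it has no approximation term to bound. This also replaces $\zeta_s(K)N_K$ in (1.1) with $N_K$. Second, the two sides of the minimum in (1.1) come from bounding $A\boldsymbol\varepsilon$ coordinate by coordinate and as a whole. Each takes one line, with no hat matrix, matrix square root or trace inequality. Third, the inequality holds in finite samples, so it requires no limiting Gram matrix, normalization or truncation.

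The ingredients are classical, and our contribution is this shorter route to the theorem. Cohen, Davenport, and Leviatan (2013, Section 1) express the stability of least squares through the norm of the coefficient map. The closest argument we know is that of Bartel (2022, proof of Theorem 1.1). He computes this norm by a singular value decomposition, and bounds the squared Frobenius norm of the map by its rank times its squared operator norm. Our coordinatewise estimate is an elementary form of that step. Maran and Szepesvári (2026, Theorem 3) also separate noise from the approximation error of the empirical projection under a fixed design. These works assume independent errors, and they contain sharper conclusions in their own settings.

Two hypotheses of Theorem M15 need care. Its design assumption is stated for fixed $K$, but its proof uses a lower bound on the eigenvalues of the Gram matrix as $K$ grows. We state this bound explicitly and show that the theorem is false without it. Its growth assumption contains a misprint, which we correct in Remark 6.

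Section 2 sets out the framework and Section 3 states the results. Section 4 gives the counterexample and Section 5 concludes. All proofs are in Section 6.

## 2 Econometric framework

### 2.1 Data generating process

Let $\Theta\subset\mathbb R^d$ be the parameter space and $f:\Theta\to\mathbb R$ the population distance between the data and the model. At deterministic points $\theta_1,\dots,\theta_P\in\Theta$ we observe

$$
\widehat f(\theta_i)=f(\theta_i)+\varepsilon_i,\qquad i=1,\dots,P.
$$

Boldface denotes the column vector of values at these points, so that $\widehat{\mathbf f}=\mathbf f+\boldsymbol\varepsilon$.

**Assumption 1.** *The errors satisfy $\mathbb E\boldsymbol\varepsilon=0$, and $\Sigma=\mathbb E(\boldsymbol\varepsilon\boldsymbol\varepsilon')$ has finite entries.*

*Remark 2.* This is Assumption M5 without positive definiteness. The errors may be arbitrarily correlated, and $\Sigma$ may depend on the lengths of the observed and simulated series.

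### 2.2 Sieve estimator

Let $\psi_K(\theta)$ be a row vector of $K$ basis functions, and let $\Psi$ be the $(P\times K)$-matrix with rows $\psi_K(\theta_i)$. Throughout, $\Psi$ has rank $K$, as the definition of the estimator requires. With $A=(\Psi'\Psi)^{-1}\Psi'$, the fitted function and its population counterpart are

$$
\widehat f_K(\theta)=\psi_K(\theta)A\widehat{\mathbf f},\qquad
f_K^\star(\theta)=\psi_K(\theta)A\,\mathbb E\widehat{\mathbf f}=\psi_K(\theta)A\mathbf f.\tag{2.1}
$$

The parameter estimator $\widehat\theta$ is any measurable minimizer of $\widehat f_K$ over $\Theta$. These are the definitions of Martinoli (2025, Section 3.2).

## 3 Theoretical results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For an integer $s\ge0$, let

$$
|u|_s=\max_{|\alpha|\le s}\sup_{\theta\in\Theta}|\partial^\alpha u(\theta)|,\qquad
\zeta_s(K)=\max_{|\alpha|\le s}\sup_{\theta\in\Theta}\|\partial^\alpha\psi_K(\theta)\|,\qquad
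N_K=|f-f_K^\star|_s.
$$

The derivatives are assumed to exist, and $\zeta_s(K)$ and $N_K$ to be finite. With $\lambda_P=\lambda_{\max}(\Sigma)$ and $\tau_P=\operatorname{tr}\Sigma$, we set

$$
r=\left[\frac{(K\lambda_P)\wedge\tau_P}{P}\right]^{1/2},\qquad
\gamma=\lambda_{\min}\left(\frac{\Psi'\Psi}{P}\right)>0.
$$

Limits are taken along a sequence of problems in which $K$, $P$, the design points and the law of the errors may all vary.

**Assumption 3.** *Along the sequence, $\liminf\gamma>0$.*

*Remark 4.* Assumption M12 requires that, for fixed $K$, the matrix $\Psi'\Psi/P$ converge in Frobenius norm to a positive definite matrix $Q_K$. Since

$$
\gamma\ge\lambda_{\min}(Q_K)-\|\Psi'\Psi/P-Q_K\|_F,
$$

it implies Assumption 3 when $K$ is fixed. The original proof (Martinoli, 2025, Section 8.2) takes $Q_K$ to be the identity and uses $\gamma\to1$, which is stronger than Assumption 3. With that normalization, Assumption M12 also implies Assumption 3 whenever $K$ grows slowly enough.

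**Assumption 5.** *Along the sequence, $\zeta_s(K)\,r\to0$. If $s=0$, then $N_K\to0$. If $s>0$, then $\zeta_s(K)N_K\to0$.*

*Remark 6.* This is Assumption M14, except that its last limit is printed there as $\infty$. That would make the bound in (1.1) diverge. The limit is $0$ in Seri, Centorrino, and Bernasconi (2019, Assumption 3), and we read it accordingly.

The next result contains Theorem M15 under the reading given in Remarks 4 and 6.

**Theorem 7.** *Let Assumption 1 hold.*

*(i) For every $K$, $P$ and full-rank design,*

$$
\left(\mathbb E\,|\widehat f_K-f|_s^2\right)^{1/2}\le\gamma^{-1/2}\zeta_s(K)\,r+N_K.\tag{3.1}
$$

*(ii) Under Assumption 3, $|\widehat f_K-f|_s=O_{\mathbb P}\{\zeta_s(K)\,r+N_K\}$, and (1.1) holds.*

*(iii) Under Assumptions 3 and 5, the right-hand side of (3.1) tends to zero. Hence $|\widehat f_K-f|_s\to0$ in mean square and in probability.*

For $s>0$, Assumption 5 also makes the bound in (1.1) vanish. For $s=0$ it does not control the product $\zeta_0(K)N_K$, so consistency does not follow from (1.1) alone. The smaller approximation term in (3.1) closes this gap.

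*Remark 8.* Newey (1997) measures the approximation error from an arbitrary element $\psi_Kb$ of the sieve, and this version follows as well. We show in Section 6.1 that, for every $b\in\mathbb R^K$,

$$
N_K\le2\gamma^{-1/2}\zeta_s(K)\,|f-\psi_Kb|_s.\tag{3.2}
$$

Thus, under Assumptions 1 and 3, (1.1) remains true with $\inf_b|f-\psi_Kb|_s$ in place of $N_K$.

We turn to the parameter estimator. The next two assumptions correspond to Assumptions M3 and M17, and the two results to Corollary M16 and Theorem M19.

**Assumption 9.** *The set $\Theta$ is compact, and $f$ is continuous with a unique minimizer $\theta^\star$.*

**Corollary 10.** *Under Assumptions 1, 3, 5 and 9, $\widehat\theta\to\theta^\star$ in probability.*

**Assumption 11.** *There are $\delta,\mu>0$ such that the open ball $B$ with center $\theta^\star$ and radius $\delta$ lies in $\Theta$. On $B$, each $\psi_K$ is differentiable, $f$ is twice differentiable, and $\lambda_{\min}(f'')\ge\mu$.*

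Assumption M17 leaves implicit that $\theta^\star$ is an interior point. The original proof uses this when it sets $f'(\theta^\star)=0$.

**Theorem 12.** *Under Assumptions 9 and 11, there is a constant $C$, depending only on $f$ and $\Theta$, such that for every realization of the errors*

$$
\|\widehat\theta-\theta^\star\|\le C\,|\widehat f_K-f|_1.
$$

*If Assumptions 1 and 3 also hold, then $\|\widehat\theta-\theta^\star\|=O_{\mathbb P}\{\zeta_1(K)\,r+N_K\}$, with $N_K$ computed for $s=1$.*

## 4 Violation of the design condition

When $K$ grows, Assumption M12 alone is insufficient, even if every $Q_K$ is the identity. A design can leave a gap that eventually becomes invisible to any fixed basis, yet remains visible to a growing one. The example below exploits the familiar instability of polynomial extrapolation.

Let $\Theta=[0,1]$, $f(\theta)=(\theta-1/2)^2$, $s=0$ and $\boldsymbol\varepsilon\sim\mathcal N(0,I_P)$. Let $\psi_K$ consist of the first $K$ Legendre polynomials, orthonormal on $[0,1]$. For large $P$, take $P$ equispaced points in $[1/\log P,\,1]$ and set $K=1+\lceil(\log P)^2\rceil$.

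**Proposition 13.** *In this example, Assumptions M3, M5, M12 and M14 hold, the limiting Gram matrices are identities, and the bound in (1.1) tends to zero. Nevertheless, $|\widehat f_K-f|_0\to\infty$ in probability.*

Some control of the design along the sequence is therefore part of any valid version of Theorem M15. Cohen, Davenport, and Leviatan (2013, Section 3) give deterministic designs that satisfy Assumption 3 for several common sieves.

## 5 Conclusion

The uniform error bound of Martinoli (2025) follows from the norm of the least-squares coefficient map and two one-line moment estimates. The resulting inequality holds for every full-rank design and displays the role of the smallest eigenvalue of the Gram matrix. When that eigenvalue stays away from zero, it yields the original rate with a smaller approximation term. As in the original theorem, the errors are assumed to be centered, and this must be checked for the distance used in a given application.

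## 6 Proofs

### 6.1 Proof of consistency

*Proof of Theorem 7.* (i) By (2.1), $\widehat f_K-f=\psi_KA\boldsymbol\varepsilon+(f_K^\star-f)$. Applying the Cauchy–Schwarz inequality to each derivative gives

$$
|\widehat f_K-f|_s\le\zeta_s(K)\,\|A\boldsymbol\varepsilon\|+N_K.\tag{6.1}
$$

Since $AA'=(\Psi'\Psi)^{-1}$, we have $\|A\|^2=1/(P\gamma)$. Each of the $K$ rows $a_j$ of $A$ has norm at most $\|A\|$. Therefore

$$
\begin{aligned}
\mathbb E\|A\boldsymbol\varepsilon\|^2&=\textstyle\sum_{j=1}^K a_j\Sigma a_j'\le K\lambda_P\|A\|^2,\\
\mathbb E\|A\boldsymbol\varepsilon\|^2&\le\|A\|^2\,\mathbb E\|\boldsymbol\varepsilon\|^2=\tau_P\|A\|^2.
\end{aligned}
$$

Hence $\mathbb E\|A\boldsymbol\varepsilon\|^2\le r^2/\gamma$, and taking $L^2$ norms in (6.1) gives (3.1).

(ii) The first claim follows from (3.1) and Markov's inequality. The first diagonal entry of $\Psi'\Psi/P$ lies between $\gamma$ and $\zeta_s(K)^2$, so

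$$
1\le\gamma^{-1/2}\zeta_s(K).\tag{6.2}
$$

Thus $N_K=O\{\zeta_s(K)N_K\}$, which gives (1.1).

(iii) Assumption 5 gives $N_K\to0$, directly if $s=0$ and through (6.2) if $s>0$. Both terms in (3.1) therefore vanish. Q.E.D.

*Proof of (3.2).* Let $h=f-\psi_Kb$. Since $A\Psi=I_K$, we have $f-f_K^\star=h-\psi_KA\mathbf h$. Moreover, $\|A\mathbf h\|\le\|A\|\sqrt P\,|h|_0=\gamma^{-1/2}|h|_0$. Hence $N_K\le|h|_s+\gamma^{-1/2}\zeta_s(K)|h|_0$, and (6.2) concludes. Q.E.D.

*Proof of Corollary 10.* We use the standard argument for extremum estimators (Newey and McFadden, 1994, Theorem 2.1). Put $e=\widehat f_K-f$. From $\widehat f_K(\widehat\theta)\le\widehat f_K(\theta^\star)$ we get

$$
f(\widehat\theta)-f(\theta^\star)\le e(\theta^\star)-e(\widehat\theta).\tag{6.3}
$$

For $t>0$, let $\eta(t)$ be the infimum of $f(\theta)-f(\theta^\star)$ over the points $\theta\in\Theta$ with $\|\theta-\theta^\star\|\ge t$. Assumption 9 gives $\eta(t)>0$, and (6.3) gives

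$$
\|\widehat\theta-\theta^\star\|\ge t\quad\Longrightarrow\quad2|e|_0\ge\eta(t).\tag{6.4}
$$

The probability of the event on the right tends to zero by Theorem 7(iii). Q.E.D.

### 6.2 Proof of rate of convergence

*Proof of Theorem 12.* We compare quadratic growth with a Lipschitz perturbation, as in Bonnans and Shapiro (2000, Section 4.4). Let $u=\|\widehat\theta-\theta^\star\|$. Note that (6.3) and (6.4) use only Assumption 9.

If $u<\delta$, the segment from $\theta^\star$ to $\widehat\theta$ lies in $B$. Apply Taylor's formula to $f$ along this segment, using $f'(\theta^\star)=0$, and apply the mean value theorem to $e$. Then (6.3) yields

$$
\frac\mu2u^2\le f(\widehat\theta)-f(\theta^\star)\le e(\theta^\star)-e(\widehat\theta)\le\sqrt d\,|e|_1\,u.
$$

Hence $u\le2\sqrt d\,|e|_1/\mu$.

If $u\ge\delta$, then (6.4) gives $u\le\operatorname{diam}(\Theta)\le2\operatorname{diam}(\Theta)\,|e|_1/\eta(\delta)$.

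We may therefore take $C=\max\{2\sqrt d/\mu,\;2\operatorname{diam}(\Theta)/\eta(\delta)\}$. The last assertion follows from Theorem 7(ii) with $s=1$. Q.E.D.

### 6.3 Proof of the counterexample

*Proof of Proposition 13.* Assumptions M3 and M5 are immediate. The design points are distinct and $K\le P$ for large $P$, so $\Psi$ has full rank.

The empirical measure of the design converges weakly to the Lebesgue measure on $[0,1]$. For each fixed dimension, the Gram matrix thus converges to the identity. Each $\zeta_s(K)$ is finite and at least $1$, because the basis is polynomial and contains the constant $1$. This verifies Assumption M12.

The orthonormal Legendre polynomial of degree $j$ has maximum modulus $\sqrt{2j+1}$, attained at the endpoints. Hence $\zeta_0(K)=K$. Also $N_K=0$, because $f$ belongs to the sieve, and $r=(K/P)^{1/2}$. The bound in (1.1) equals $K^{3/2}P^{-1/2}\to0$, and Assumption M14 holds.

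Now $\widehat f_K(0)-f(0)=w\boldsymbol\varepsilon$, where $w=\psi_K(0)A$. The polynomial $g(\theta)=(1-\theta)^{K-1}$ belongs to the sieve, so $A\Psi=I_K$ gives $w\mathbf g=g(0)=1$. At every design point,

$$
0\le g(\theta_i)\le\exp\left(-\frac{K-1}{\log P}\right)\le\frac1P.
$$

Thus $\|\mathbf g\|^2\le1/P$, and the Cauchy–Schwarz inequality gives $\|w\|^2\ge P$. The error at $0$ is therefore a centered Gaussian variable with variance at least $P$, and its absolute value diverges in probability. Q.E.D.

## References

Bartel, Felix (2022). "Error Guarantees for Least Squares Approximation with Noisy Samples in Domain Adaptation". arXiv:2204.04436.

Belloni, Alexandre, Victor Chernozhukov, Denis Chetverikov, and Kengo Kato (2015). "Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results". In: *Journal of Econometrics* 186.2, pp. 345–366.

Bonnans, J. Frédéric and Alexander Shapiro (2000). *Perturbation Analysis of Optimization Problems*. New York: Springer.

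Cohen, Albert, Mark A. Davenport, and Dany Leviatan (2013). "On the Stability and Accuracy of Least Squares Approximations". In: *Foundations of Computational Mathematics* 13.5, pp. 819–834.

Maran, Davide and Csaba Szepesvári (2026). "Beyond Least Squares: Uniform Approximation and the Hidden Cost of Misspecification". arXiv:2612.22499.

Martinoli, Mario (2025). *Nonparametric Minimum-Distance Estimation of Simulation Models*. LEM Working Paper 2025/06. Pisa: Scuola Superiore Sant'Anna.

McFadden, Daniel (1989). "A Method of Simulated Moments for Estimation of Discrete Response Models Without Numerical Integration". In: *Econometrica* 57.5, pp. 995–1026.

Newey, Whitney K. (1997). "Convergence Rates and Asymptotic Normality for Series Estimators". In: *Journal of Econometrics* 79.1, pp. 147–168.

Newey, Whitney K. and Daniel McFadden (1994). "Large Sample Estimation and Hypothesis Testing". In: *Handbook of Econometrics*. Vol. 4. Elsevier, pp. 2111–2245.

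Pakes, Ariel and David Pollard (1989). "Simulation and the Asymptotics of Optimization Estimators". In: *Econometrica* 57.5, pp. 1027–1057.

Seri, Raffaello, Samuele Centorrino, and Michele Bernasconi (2019). "Nonparametric Estimation and Inference in Economic and Psychological Experiments". arXiv:1904.11156.
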